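\documentclass[12pt]{amsart}

\usepackage{geometry}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Prob}{\mathbb P}
\newcommand{\Probxy}{\mathbb P_{(x,y)}}
\newcommand{\E}{\mathbb E}
\newcommand{\Exy}{\mathbb E_{(x,y)}}
\newcommand{\qxy}{q_{(x,y)}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Zpos}{\mathbb{Z}_+}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ind}{\mathbb{I}}

\title[Sharp growth thresholds for the mean drift condition]{Sharp growth thresholds for the mean drift condition, with an application to QBD processes with infinitely many phases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In this paper, we determine how quickly the \emph{phase} of a two-dimensional Markov process must return from large values for a negative mean drift of the \emph{level} to guarantee stability. Away from the boundary the phase is assumed to move as a positive recurrent chain with a Foster--Lyapunov function $L$. The level has bounded downward jumps and increases with probability bounded away from zero.

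If the right jumps of the phase are bounded, then negative mean drift implies positive recurrence when $L(x)=o(\log x)$, and also when $L$ is non-decreasing and $L(x)=o(\sqrt x)$. We construct transient QBD (quasi-birth-and-death) processes showing that neither $o$ can be replaced by $O$. They consist of two otherwise independent stable queues, one of which receives an arbitrarily weak extra arrival stream while the other is empty. We also find the thresholds for unrestricted jumps and under polynomial and stretched exponential moment bounds. In particular, a stability criterion stated by Shneer and Kapodistria, which has no growth condition, fails in general.
\end{abstract}

\maketitle

\section{Introduction}

In this paper, we study Markov processes $(X,Y)$ on $\Zpos^2$ whose first coordinate (the \emph{phase}) moves as a given positive recurrent chain whenever the second coordinate (the \emph{level}) is away from the boundary. The \emph{mean drift condition} requires the drift of the level, averaged over the stationary distribution of that chain, to be negative. We ask what has to be known about the phase chain for this condition to imply stability, without any analysis of the drift along the boundary.

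For QBD processes with finitely many phases nothing more is needed, by the theorem of Neuts \cite[Theorem 1.7.1]{neuts}. In \cite{tweedie}, that theorem is carried over to infinitely many phases under a condition on the boundary transitions. In \cite{fst}, the authors prove stability on general state spaces when the phase is autonomous, that is, when it has the same transition law at every level. For random walks in the quarter-plane \cite{fmm} and their Markov-modulated versions \cite{ozawa}, the stability criteria involve the induced drift along each axis; see \cite{kp} for the link with the condition of Neuts. In \cite{craiu}, the authors study stable chains that an adversary may modify on a bounded set. In our setting the phase may be modified at any of its values, but only while the level is low.

Our starting point is the paper of Shneer and Kapodistria \cite{sk}. Its Theorems 1, 2 and 4 state that autonomy can be dropped if the downward jumps of the level and the right jumps of the phase at the boundary are bounded. These statements need a further hypothesis. In the proof of \cite[Theorem 1]{sk}, the drift identity (7), which holds away from the boundary, is applied at all levels. A counterexample is already contained in the classification of \cite{fmm}: if the phase is an M/M/1 queue, a strong enough push to the right at level $0$ makes it escape. The phase chains that motivate \cite{sk}, however, have long jumps to the left, as in the queue with binomial catastrophes of \cite{kap}. They empty much faster than an M/M/1 queue, and they are not covered by \cite{fmm,ozawa}.

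We measure this speed by the growth of a Foster--Lyapunov function $L$ of the phase chain, for instance its mean time to reach $0$ from $x$. The M/M/1 example has a linear $L$, and one might expect any sublinear $L$ to suffice. The actual thresholds are much lower. They are listed in the following table, in which $\xi$ is the positive part of a jump of the phase and the moment bounds are uniform over all states.

\medskip
\begin{center}
\begin{tabular}{lcc}
\hline
right jumps of the phase & general $L$ & non-decreasing $L$\\
\hline
unrestricted & $O(1)$ & $O(1)$\\
$\E\,\xi^p$ bounded, $p>0$ & $o(\log x)$ & $o(\log x)$\\
$\E\exp(\xi^\alpha)$ bounded, $0<\alpha<1/2$ & $o(\log x)$ & $o(x^\alpha)$\\
the same with $\alpha\ge 1/2$, or $\xi$ bounded & $o(\log x)$ & $o(\sqrt x)$\\
\hline
\end{tabular}
\end{center}
\medskip

We prove two results about this table. Both concern irreducible processes whose level has bounded downward jumps and increases with probability bounded away from zero. First, if $L$ grows as in the table, then the mean drift condition implies positive recurrence (Theorem~\ref{thm:discrete}). Second, every entry is sharp: there are transient processes if an $o$ is replaced by $O$, or if $O(1)$ is replaced by any bound tending to infinity (Theorem~\ref{thm:sharp}). To our knowledge, these thresholds have not been identified before.

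In all our transient examples the level is an M/M/1 queue, and the only interaction is that the phase receives extra arrivals at rate $\beta$ while this queue is empty. If $L$ may exceed its threshold by a factor that tends to infinity, however slowly, then a single phase chain gives a process which has a product-form stationary distribution for $\beta=0$ and is transient for every $\beta>0$. Thus the autonomy assumption of \cite{fst} cannot be weakened to autonomy up to a sufficiently small error.

Section~\ref{sec:main} contains the stability results, in discrete time, in continuous time and for QBD processes. The transient examples are constructed in Section~\ref{sec:sharp}. In Section~\ref{sec:gen}, both parts are extended to the half-plane.

\subsection{Notation}
We write $\Zpos$ and $\R_+$ for the non-negative integers and reals, $a^+=\max\{a,0\}$, and $\ind$ for an indicator. For a matrix $P$, a measure $\rho$ and a function $f$, we put $Pf(x)=\sum_{x'}P(x,x')f(x')$ and $\rho f=\sum_x\rho(x)f(x)$. The $\ell^1$ norm is $\|\cdot\|$. As in \cite{sk}, the letters `d', `c' and `g' mark assumptions for discrete time, continuous time and the half-plane.

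\section{Assumptions and main results} \label{sec:main}

\subsection{Discrete time}

Let $\{(X_n,Y_n)\}_{n\ge0}$ be an irreducible time-homogeneous Markov chain on $\Zpos^2$ with natural filtration $\{\F_n\}$. The subscript in $\Probxy$ and $\Exy$ is the initial state, and $\xi_n=(X_n-X_{n-1})^+$.

\begin{description}
\item[Assumption 1d (eventual independence)] There are $y^*\in\Zpos$ and a stochastic matrix $P$ with $\Probxy(X_1=x')=P(x,x')$ for all $x,x'$ and all $y\ge y^*$.

\item[Assumption 2d (positive recurrence of the phase)] The matrix $P$ is irreducible and positive recurrent, with stationary distribution $\pi^*$.

\item[Assumption 3d (bounded downward jumps)] There is an integer $H\ge1$ with $\Probxy(Y_1\ge y-H)=1$ for all $x,y$.

\item[Assumption 4d (mean drift condition)] There are a constant $U\ge0$, non-negative functions $L^Y(y)\uparrow\infty$ and $h(y)\downarrow0$, and a function $f$ with $\pi^*f<0$, such that $\Exy L^Y(Y_1)-L^Y(y)$ is at most $U$ for all $x,y$, and at most $f(x)+h(y)$ for $y\ge y^*$.

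\item[Assumption 5d (upward moves)] $\delta=\inf_{x,y}\Probxy(Y_1>y)>0$.
\end{description}

Assumptions 1d--4d are taken from \cite{sk}, without the bound on right jumps. Assumption 5d is new, and Remark~\ref{rem:up} shows that it cannot be omitted.

We call $L:\Zpos\to\R_+$ a \emph{phase Lyapunov function} if, for some $M\in\Zpos$,
\begin{equation}\label{eq:L}
PL(x)\le L(x)-1\qquad\text{for all }x>M.
\end{equation}
The smallest solution of \eqref{eq:L} is the mean time that the $P$-chain takes to enter $[0,M]$. It is non-decreasing if $P$ is stochastically monotone.

\begin{theorem}\label{thm:discrete}
Let Assumptions 1d--5d hold, and let $L$ be a phase Lyapunov function. The chain $\{(X_n,Y_n)\}$ is positive recurrent in each of the following cases:
\begin{itemize}
\item[(i)] $L$ is bounded;
\item[(ii)] $L(x)=o(\log x)$, and $\sup_{x,y}\Exy\,\xi_1^p<\infty$ for some $p>0$;
\item[(iii)] $L$ is non-decreasing and, for some $0<\alpha\le1/2$ and $c>0$,
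\[
L(x)=o(x^\alpha)\qquad\text{and}\qquad \sup_{x,y}\Exy\exp(c\,\xi_1^\alpha)<\infty .
\]
\end{itemize}
\end{theorem}

The proof uses drift over a random, state-dependent number of steps, a standard device for which we refer to \cite{mt,fk,ym}. The covering argument in Step 4 is the one behind F.~Riesz's rising sun lemma, and Step 5 is an occupation measure argument of Krylov--Bogolyubov type. The main new ingredient is the test function \eqref{eq:w}.

\begin{proof}
Start the chain at $(0,0)$. Let $\nu_N$ be the average of the laws of $(X_i,Y_i)$ over $0\le i<N$, and let $\rho_N$ be its first marginal. In Steps 1--4 we show that $\{\rho_N\}$ is tight.

\medskip\noindent
\emph{Step 1: leaving the boundary.} In cases (ii) and (iii), fix an integer $D$ with $\Probxy(\xi_1>D)\le\delta/2$ for all $x,y$. In case (i), let $D=\infty$. Put $s=y^*+H$. For an integer $\ell\ge1$, to be chosen later, define
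\[
k=s\ell,\qquad n=(s+1)\ell,\qquad T=\min\bigl\{n,\ \inf\{i\ge k:X_i\le M\}\bigr\},
\]
\[
A=\{Y_i>Y_{i-1}\text{ and }\xi_i\le D\text{ for }1\le i\le k\},\qquad S=\xi_1+\dots+\xi_n .
\]
From any initial state $(x,y)$ we have $X_i\le x+S$ for $i\le n$, and Assumption 5d gives
\begin{equation}\label{eq:A}
\Probxy(A)\ge(\delta/2)^k\ge(\delta/2)^n .
\end{equation}
On $A$ we have $X_k\le x+Dk$ and $Y_k\ge s\ell$, so $Y_i\ge y^*$ for $k\le i\le n$ by Assumption 3d. Hence, on $A$, the process $L(X_i)+i$, started at time $k$ and stopped at $T$, is a supermartingale. Since $X_T>M$ implies $T-k=\ell$,
\begin{equation}\label{eq:free}
\E\bigl(L(X_T)\mid\F_k\bigr)+\ell\,\Prob(X_T>M\mid\F_k)\le L(X_k)\qquad\text{on }A.
\end{equation}
In particular,
\begin{equation}\label{eq:reset}
\Probxy(X_T\le M)\ge\tfrac12(\delta/2)^n\qquad\text{if }L(X_k)\le\ell/2\text{ on }A.
\end{equation}

\medskip\noindent
\emph{Step 2: case (i).} Take $\ell=1+\lceil2\sup L\rceil$. By \eqref{eq:reset}, from any state the phase visits $[0,M]$ at one of the next $n$ times with probability at least $q=\frac12(\delta/2)^n$. Splitting according to the last visit to $[0,M]$ before time $i$, we get, for $r>M$ and $m\ge1$,
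\[
\Prob(X_i>r)\le(1-q)^m+\sum_{t=1}^{mn}\ \sup_{x\le M,\,y}\Probxy(X_t>r).
\]
For a fixed $x$, at most $y^*+1$ different laws of $X_1$ occur as $y$ varies. By induction on $t$, each supremum above therefore tends to $0$ as $r\to\infty$. As $m$ is arbitrary, $\{\rho_N\}$ is tight.

\medskip\noindent
\emph{Step 3: case (ii).} Here and in Step 4 we find non-negative functions $V$ and $g$ with $g(x)\to\infty$, and a choice $\ell=\ell(x)$, such that
\begin{equation}\label{eq:drift}
\Exy\Bigl(V(X_T)-V(x)+\sum_{i<T}g(X_i)\Bigr)\le0
\end{equation}
for all sufficiently large $x$ and all $y$. For the finitely many remaining $x$ we use $T=1$ instead. The moment conditions will bound the left-hand side for these $x$ by a constant $K\ge0$, uniformly in $y$. Applying these inequalities $N$ times in succession, by the strong Markov property, covers at least $N$ time steps. This gives
\[
\sum_{i<N}\E\, g(X_i)\le V(0)+KN,
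\]
so $\rho_Ng$ is bounded and $\{\rho_N\}$ is tight.

In case (ii) we may assume that $p\le1$. Let $B=\sup_{x,y}\Exy\xi_1^p$, so that $\Exy S^{p/2}\le\Exy S^p\le nB$. Take
\[
V(x)=x^p,\qquad g(x)=x^{p/2},\qquad \ell=1+\Bigl\lceil2\max_{z\le2x}L(z)\Bigr\rceil .
\]
Then $n=o(\log x)$. For large $x$ we have $X_k\le2x$ on $A$, so \eqref{eq:reset} applies. The left-hand side of \eqref{eq:drift} is then at most
\[
nB-\tfrac12(\delta/2)^n(x^p-M^p)+n(x^{p/2}+nB).
\]
This is negative for large $x$, because $(\delta/2)^n=x^{-o(1)}$.

\medskip\noindent
\emph{Step 4: case (iii).} By case (i), we may assume that $L(x)\to\infty$. Put $R(x)=\min\{1,c/2\}\,x^\alpha$. This function is concave and subadditive, and $R(x)\le\sqrt x\le x$ on $\Zpos$. The constant $B=\sup_{x,y}\Exy\bigl((1+\xi_1)e^{R(\xi_1)}\bigr)$ is finite, and subadditivity gives
\begin{equation}\label{eq:S}
\Exy\bigl((1+S)e^{R(S)}\bigr)\le B^n .
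\end{equation}

Let $\eta=1/(4+4Ds)$. Call $z\in\Zpos$ \emph{good} if $L(z+i)\le L(z)+\eta i$ for all $i\ge0$, and \emph{bad} otherwise. Let $J(x)$ be the number of bad points in $[0,x]$. We claim that
\begin{equation}\label{eq:J}
J(x)\le L(2x)/\eta\qquad\text{for large }x .
\end{equation}
If $x$ is large, $z\le x$ and $i>x$, then $L(z+i)\le L(2i)\le\eta i$. So each bad $z\le x$ has some $i(z)\in[1,x]$ with $L(z+i(z))-L(z)>\eta\, i(z)$. Cover the bad points of $[0,x]$ by intervals $[z,z+i(z))$, each time using the smallest bad point not yet covered. These intervals are disjoint and lie in $[0,2x)$. Adding the increments of the non-decreasing function $L$ over them proves \eqref{eq:J}.

Now let $\Gamma=(4B/\delta)^{s+1}$ and $C=e\Gamma^4$, and define
\begin{equation}\label{eq:w}
w(z)=\exp\{R(z)-CL(z)-CJ(z)\},\qquad V(x)=\sum_{z<x}w(z),\qquad g(x)=e^{R(x)/2}.
\end{equation}
Both $L$ and $J$ are $o(R)$, so $g(x)\le w(x)$ for large $x$. Both are non-decreasing, so $w(x+i)\le w(x)e^{R(i)}$ for $i\ge0$. Therefore, by \eqref{eq:S}, for large $x$ and any $\ell$,
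\begin{equation}\label{eq:loss}
\Exy\Bigl(\bigl(V(X_T)-V(x)\bigr)^++\sum_{i<T}g(X_i)\Bigr)\le(n+1)B^nw(x).
\end{equation}

We next bound the decrease of $V$ from below. For all large $v$ and all $z$,
\begin{equation}\label{eq:key}
\bigl(V(v)-V(z)\bigr)^+\ge e^{-1}C\,w(v)\,\bigl(L(v)-L(z)\bigr)^+ .
\end{equation}
For $z\ge v$ the right-hand side vanishes. If $v-\sqrt v\le z<v$, then concavity gives $R(z)\ge(z/v)R(v)\ge R(v)-1$, and hence
\[
w(z)\ge e^{-1}w(v)\,e^{C(L(v)-L(z))}.
\]
For such $z$, \eqref{eq:key} follows from $V(v)-V(z)\ge w(z)$ and $e^t\ge t$. If $z<v-\sqrt v$, we apply the same bound to the last $\lfloor\sqrt v\rfloor$ terms of $V(v)$ and obtain
\[
V(v)-V(z)\ge e^{-1}w(v)\lfloor\sqrt v\rfloor\ge e^{-1}w(v)\,CL(v),
\]
since $L(v)=o(\sqrt v)$. This proves \eqref{eq:key}.

Given a large $x$, let $v$ be the largest good point in $[0,x]$, and put $j=x-v$ and $\ell=j+4$. By \eqref{eq:J}, $v$ exists and tends to infinity with $x$. We may thus assume that \eqref{eq:key} holds and that $L(v)\ge L(M)+2$. As $v$ is good, on $A$ we have
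\[
L(X_k)\le L(v)+\eta(j+Dk)\le L(v)+\ell/4 .
\]
If $\Prob(X_T>M\mid\F_k)\ge1/2$, then \eqref{eq:free} gives $\E(L(X_T)\mid\F_k)\le L(v)-\ell/4\le L(v)-1$. Otherwise $L(v)-L(X_T)\ge2$ with conditional probability at least $1/2$. In both cases
\begin{equation}\label{eq:one}
\E\bigl((L(v)-L(X_T))^+\mid\F_k\bigr)\ge1\qquad\text{on }A.
\end{equation}
The points $v+1,\dots,x$ are bad and $R(x)-R(v)\le j$, so $w(v)\ge e^{(C-1)j}w(x)\ge\Gamma^jw(x)$. Combining this with $V(x)\ge V(v)$, \eqref{eq:A}, \eqref{eq:key} and \eqref{eq:one}, we find
\[
\Exy\bigl(V(x)-V(X_T)\bigr)^+\ge(\delta/2)^n\,\Gamma^{j+4}\,w(x)=(2B)^nw(x).
\]
Since $2^n\ge n+1$, this and \eqref{eq:loss} give \eqref{eq:drift}.

\medskip\noindent
\emph{Step 5: the level.} Replacing $f$ by $\max\{\min\{f,U\},-F\}$ with a large constant $F$, we may assume that $f$ is bounded, as in \cite{fst}. Suppose that the chain is not positive recurrent. Then $\nu_N$ gives vanishing mass to every finite set. As $\{\rho_N\}$ is tight, it follows that $\nu_N(y\le r)\to0$ for every $r$. By Assumption 1d,
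\[
\|\rho_NP-\rho_N\|\le2/N+2\nu_N(y<y^*)\to0 .
\]
Every limit point of $\{\rho_N\}$ is thus a stationary distribution of $P$, and so $\rho_N\to\pi^*$. Summing the drifts in Assumption 4d over $N$ steps gives, for $r\ge y^*$,
\[
-L^Y(0)/N\le\rho_Nf+h(r)+(U+\sup|f|)\,\nu_N(y\le r).
\]
Letting $N\to\infty$ and then $r\to\infty$ yields $\pi^*f\ge0$, a contradiction.
\end{proof}

\subsection{Continuous time}

Let $\{(X_t,Y_t)\}_{t\ge0}$ be an irreducible Markov process on $\Zpos^2$ with transition rates $\qxy(x',y')$ and generator $Q$. We suppose that the total rates out of the states are bounded.

\begin{description}
\item[Assumptions 1c and 2c] There are $y^*$ and an irreducible positive recurrent generator $G$, with stationary distribution $\pi^*$, such that $\sum_{y'}\qxy(x',y')=G(x,x')$ for $x'\ne x$ and $y\ge y^*$.
\item[Assumption 3c] For some $H$, $\qxy(x',y')=0$ whenever $y'<y-H$.
\item[Assumption 4c] The bounds of Assumption 4d hold for the drift
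\[
\sum_{x',y'}\qxy(x',y')\bigl(L^Y(y')-L^Y(y)\bigr).
\]
\item[Assumption 5c] $\inf_{x,y}\sum_{x'}\sum_{y'>y}\qxy(x',y')>0$.
\end{description}

A phase Lyapunov function is now a function $L\ge0$ with $GL(x)\le-1$ for all large $x$. In conditions (ii) and (iii), a moment $\Exy\Phi(\xi_1)$ is to be read as $\sum_{x'>x}\sum_{y'}\qxy(x',y')\Phi(x'-x)$.

\begin{theorem}\label{thm:cont}
If Assumptions 1c--5c hold and one of (i)--(iii) holds for a phase Lyapunov function $L$, then $\{(X_t,Y_t)\}$ is positive recurrent.
\end{theorem}

\begin{proof}
Let $\Lambda$ exceed the supremum of the total rates. The chain with transition matrix $I+Q/\Lambda$ satisfies Assumptions 1d--5d with $P=I+G/\Lambda$, and $\Lambda L$ satisfies \eqref{eq:L}. By Theorem~\ref{thm:discrete} this chain has a stationary distribution, which is also stationary for $Q$.
\end{proof}

\subsection{Application: QBD processes in the quarter-plane}

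Consider a QBD process with phase space $\Zpos$. The rates of moving one level up and one level down are given by matrices $A_1$ and $A_{-1}$. The rates within a level are given by $A_0$ at positive levels and by $B_0$ at level $0$. Taking $y^*=H=1$, $L^Y(y)=y$ and $f=(A_1-A_{-1})\mathbf 1$ in Theorem~\ref{thm:cont}, where $\mathbf 1$ is the vector of ones, we obtain the following replacement for \cite[Theorem 4]{sk}.

\begin{theorem}\label{thm:qbd}
Consider an irreducible QBD process with bounded total rates and bounded right jumps of the phase. Suppose that $G=A_{-1}+A_0+A_1$ is irreducible and has a stationary distribution $\pi^*$, and that
\[
\inf_x(A_1\mathbf 1)(x)>0,\qquad \pi^*(A_1-A_{-1})\mathbf 1<0 .
\]
If $G$ has a phase Lyapunov function that is $o(\log x)$, or one that is non-decreasing and $o(\sqrt x)$, then the process is positive recurrent.
\end{theorem}

\begin{remark}\label{rem:up}
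The lower bound on $A_1\mathbf 1$ is needed even when $L$ is bounded. Let $G$ move from $x$ to $x+1$ and to $0$ at rate $1$ each, so that we may take $L(x)=\ind\{x>0\}$. Let $A_{-1}=2I$ and $A_1=\operatorname{diag}(2^{-x})$, and let the only transitions within level $0$ be $x\to x+1$, at rate $1$. All the other hypotheses of Theorem~\ref{thm:qbd} hold. From $(0,0)$, the process escapes along level $0$ with probability $\prod_{x\ge0}(1+2^{-x})^{-1}>0$.
\end{remark}

\section{Transient QBD processes at the thresholds}\label{sec:sharp}

Call a generator $G$ on $\Zpos$ \emph{admissible} if it is irreducible and positive recurrent, has bounded total rates, and allows finitely many transitions from each state. For $0<\lambda<\mu$ and $\beta\ge0$, let $Z(G,\lambda,\mu,\beta)$ be the following process. The level is an M/M/1 queue with arrival rate $\lambda$ and service rate $\mu$. The phase moves according to $G$ at all levels, and at level $0$ it also increases by $1$ at the additional rate $\beta$. This is the QBD process with
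\[
A_1=\lambda I,\quad A_{-1}=\mu I,\quad A_0=G-(\lambda+\mu)I,\quad B_0=G+\beta(\Sigma-I)-\lambda I,
\]
where $\Sigma(x,x')=\ind\{x'=x+1\}$. It is irreducible and satisfies Assumptions 1c--5c, with level drift $\lambda-\mu$ in every phase. For $\beta=0$ its two coordinates are independent and positive recurrent.

\begin{theorem}\label{thm:sharp}
Fix one of the following choices of a function $\varphi$ and of properties of a pair $(G,L)$:
\begin{itemize}
\item[(a)] $\varphi(x)=\log x$, and all right jumps of $G$ have size $1$;
\item[(b)] $\varphi(x)=\sqrt x$, all right jumps of $G$ have size $1$, $G$ is stochastically monotone and $L$ is non-decreasing;
\item[(c)] $\varphi$ is any unbounded non-decreasing function on $\Zpos$ with $\varphi(0)=0$ and bounded increments, $\sup_x\sum_{x'>x}G(x,x')e^{\varphi(x'-x)}<\infty$, $G$ is stochastically monotone and $L$ is non-decreasing.
\end{itemize}
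Then an admissible $G$ and a phase Lyapunov function $L$ with these properties can be chosen in each of the following two ways.
\begin{enumerate}
\item Given $0<\lambda<\mu$ and $\beta>0$, we can have $L=O(\varphi)$ and $Z(G,\lambda,\mu,\beta)$ transient.
\item Given a function $\omega(x)\to\infty$, we can have $L=O(\omega\varphi)$ and $Z(G,\lambda,\mu,\beta)$ transient for all $0<\lambda<\mu$ and all $\beta>0$.
\end{enumerate}
\end{theorem}

Part (1) shows that every entry of the table in the introduction is sharp. For the first row, use (c) with an arbitrarily slowly growing $\varphi$. For the rest of the first column, use (a). For the rest of the second column, use (c) with $\varphi(x)=p\log(1+x)$ or $\varphi(x)=x^\alpha$, and (b). The examples in (a) and (b) satisfy all the hypotheses of \cite[Theorems 2 and 4]{sk}, and their uniformised chains satisfy those of \cite[Theorem 1]{sk}.

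The idea behind (b) is as follows. Take an interval of length $a^2$ on which the phase is sent back to the left end at a rate of order $1/a$. This adds about $a$ to $L$, and the extra arrivals carry the phase across with probability $e^{-O(a)}$ per attempt. Just before it, place $a$ states through which the phase can only descend slowly, one at a time. These also add about $a$ to $L$, but together with the extra arrivals they hold the phase for a time exponential in $a$. If the descent is slow enough, this leaves enough attempts to cross.

\begin{proof}
\emph{Step 1: a test for transience.} Given $\lambda<\mu$ and $\beta>0$, fix $\sigma\in(1,\mu/\lambda)$ and put
\[
\kappa=(\sigma-1)\Bigl(\frac\mu\sigma-\lambda\Bigr),\quad \beta'=\min\{1,\beta\},\quad \eta=\frac{\beta'}{2\lambda\sigma},\quad \theta=\tfrac12\min\{\kappa,\eta\kappa,\beta'\}.
\]
Let $0\le d\le w$ be functions on $\Zpos$, where $d$ is summable and has infinite support, and let $u(x)=\sum_{z\ge x}d(z)$. We claim that $Z(G,\lambda,\mu,\beta)$ is transient if, for some $x_0$,
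\begin{equation}\label{eq:test}
Gw\le\theta w\qquad\text{and}\qquad Gu\le\theta w-(w-d)\qquad\text{on }\{x>x_0\}.
\end{equation}
Consider $W(x,y)=u(x)+\eta\sigma^yw(x)\ind\{y\ge1\}$, and let $Q$ be the generator of the process. For $x>x_0$ and $y\ge1$,
\[
QW(x,y)\le\theta w(x)+\eta\sigma^y(\theta-\kappa)w(x)\le0 .
\]
For $x>x_0$ and $y=0$, since $(w-d)+\beta d\ge\beta'w$,
\[
QW(x,0)=Gu(x)-\beta d(x)+\lambda\eta\sigma w(x)\le(\theta-\beta'/2)\,w(x)\le0 .
\]
So $W(X_t,Y_t)$, stopped when the phase enters $[0,x_0]$, is a non-negative supermartingale. On that set $W\ge u(x_0)>0$. The probability of ever entering it from $(x,0)$ is therefore at most $u(x)/u(x_0)$, which is less than $1$ for large $x$. This proves the claim.

\medskip\noindent
\emph{Step 2: a reduction.} In each case we divide $\{1,2,\dots\}$ into consecutive finite blocks, numbered $k=1,2,\dots$ and depending only on $\varphi$. Let $\{\theta_k\}$ be any non-increasing sequence in $(0,e^{-2}]$ with $\inf_kk\theta_k>0$. We shall construct a generator $G_0$ and functions $d,w,L$, with $w>0$ and $d$ as in Step 1, such that for $x$ in block $k$ and all large $k$,
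\begin{gather}
G_0w(x)\le\theta_kw(x),\qquad G_0u(x)\le\theta_kw(x)-\bigl(w(x)-d(x)\bigr),\label{eq:goal1}\\
G_0L(x)\le-3/2,\qquad L(x)=O\bigl(\theta_k^{-2}\varphi(x)\bigr).\label{eq:goal2}
\end{gather}
Under $G_0$ the state $0$ is absorbing, and each $x\ge1$ has one left jump and at most one right jump, with rates at most $1$.

We obtain $G$ by adding jumps $x\to x+1$ at rates $\varepsilon_x\in(0,1]$. For $x$ in block $k$ we choose $\varepsilon_x$ so small that $\varepsilon_xw(x+1)\le\theta_kw(x)$ and $\varepsilon_xL(x+1)\le1/2$. Then $G$ is irreducible and $GL(x)\le-1$ for large $x$, so $G$ is admissible by Foster's criterion. As $u$ is non-increasing, \eqref{eq:test} holds provided that $2\theta_k\le\theta$ for all large $k$.

For part (1), take $\theta_k=\min\{e^{-2},\theta/2\}$ for all $k$. For part (2), we may assume that $\omega\ge1$. Let $\omega_k$ be the infimum of $\omega$ over the blocks $k,k+1,\dots$, and take $\theta_k=e^{-2}\max\{1/k,\omega_k^{-1/2}\}$. Then $L=O(\omega\varphi)$. Moreover $\theta_k\to0$, so \eqref{eq:test} holds, with a suitable $x_0$, for every $\lambda<\mu$ and $\beta>0$. It remains to give the constructions.

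\medskip\noindent
\emph{Step 3: case (a).} For $k\ge0$, let $\mathcal T_k$ be a complete binary tree of height $k$. Join these into one tree by making the root of $\mathcal T_{k}$ a child of the root of $\mathcal T_{k-1}$ for each $k\ge1$. Number the vertices $0,1,2,\dots$ by listing $\mathcal T_0,\mathcal T_1,\dots$ in turn, each in depth-first order with parents before their children. Block $k$ is $\mathcal T_k$.

Write $\bar x$ for the parent of $x\ge1$, and $|x|$ for the distance from $x$ to $0$. Then $\bar x<x$, and every vertex in $[\bar x,x)$ is $\bar x$ or a descendant of $\bar x$. Under $G_0$, a vertex $x\in\mathcal T_k$ jumps to $\bar x$ at rate $\theta_k/12$.

Put $d(x)=w(x)=6^{-|x|}$. Each vertex has at most three children, so a vertex $z$ and all its descendants have total weight at most $2w(z)$. Hence $d$ is summable and
\[
u(\bar x)-u(x)\le2w(\bar x)=12\,w(x),
\]
which gives \eqref{eq:goal1}. Define $L(0)=0$ and $L(x)=L(\bar x)+24/\theta_k$ for $x\in\mathcal T_k$. Then $G_0L(x)=-2$. For $x\in\mathcal T_k$ we have $|x|\le2k$ and $x\ge2^{k-1}$, so $L(x)\le48k/\theta_k=O(\theta_k^{-1}\log x)$. This gives \eqref{eq:goal2}.

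\medskip\noindent
\emph{Step 4: the generator in cases (b) and (c).} Let $a_k=2^k$ and $b_k=\min\{b\in\Zpos:\varphi(b)\ge a_k\}$. In case (b), $b_k=a_k^2$. Define
\[
n_1=1,\qquad m_k=n_k+a_k,\qquad n_{k+1}=m_k+b_k .
\]
Block $k$ consists of the \emph{ramp} $[n_k,m_k)$ and the \emph{plateau} $[m_k,n_{k+1})$. The transitions of $G_0$ from block $k$ are
\[
\begin{array}{lll}
x\to x-1 & \text{at rate }\theta_k^2, & x\text{ on the ramp},\\[2pt]
x\to m_k-1 & \text{at rate }\theta_k/a_k, & x\text{ on the plateau},\\[2pt]
x\to n_{k+1} & \text{at rate }e^{-a_k}, & x\text{ on the plateau, in case (c) only.}
\end{array}
\]
The last jump has size at most $b_k$. Since $\varphi$ has bounded increments, $\varphi(b_k)-a_k$ is bounded, and so the moment condition in (c) holds.

The process with generator $G$ can be realised by applying maps of $\Zpos$ at the rings of independent Poisson clocks. Each map sends a single point, or a whole plateau, to the point immediately to its left or right, and fixes all other points. These maps are non-decreasing, so $G$ is stochastically monotone.

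Define a non-decreasing function $L$ by $L(0)=0$ and
\[
L(x)=L(x-1)+2/\theta_k^2\ \text{ on the ramp},\qquad L(x)=L(m_k-1)+2a_k/\theta_k\ \text{ on the plateau}.
\]
Each left jump contributes $-2$ to $G_0L$. The right jump in case (c) contributes $2e^{-a_k}/\theta_{k+1}^2$, which tends to $0$. On block $k\ge2$ we have $L(x)\le\sum_{i\le k}4a_i/\theta_i^2\le8a_k/\theta_k^2$ and $\varphi(x)\ge\varphi(b_{k-1})\ge a_k/2$. This gives \eqref{eq:goal2}.

\medskip\noindent
\emph{Step 5: the weights in cases (b) and (c).} Let $d(0)=w(0)=1$, and on the $k$th ramp let $d(x)=w(x)=\theta_kw(x-1)$. There both $G_0w(x)$ and $G_0u(x)$ are at most $\theta_k^2w(x-1)=\theta_kw(x)$, so \eqref{eq:goal1} holds. Write $w_k=w(m_k-1)$.

In case (b), on the plateau let $d(x)=w(x)=(1+1/a_k)\,w(x-1)$. Then $G_0w(x)\le0$, and
\[
G_0u(x)=\frac{\theta_k}{a_k}\sum_{z=m_k-1}^{x-1}w(z)\le\frac{\theta_k}{a_k}\,w(x)\sum_{i\ge1}(1+1/a_k)^{-i}=\theta_kw(x).
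\]

In case (c), let $d(x)=w(x)=e^{a_k}w_k$ at the last point of the plateau, and let $d(x)=0$ and $w(x)=w_k$ at its other points. Everywhere on the plateau,
\[
G_0w(x)\le e^{-a_k}w(n_{k+1})=\theta_{k+1}w_k\le\theta_kw(x).
\]
Also $u(m_k-1)-u(x)=w_k$ and $u(x)-u(n_{k+1})=e^{a_k}w_k$. Since $w(x)-d(x)\le w_k\le w(x)$,
\[
G_0u(x)=\frac{\theta_k}{a_k}\,w_k-w_k\le\theta_kw(x)-\bigl(w(x)-d(x)\bigr).
\]
So \eqref{eq:goal1} holds in both cases.

Finally, we check that $d$ is summable. As $\theta_k\le e^{-2}$, we have $w_k\le e^{-2a_k}w(n_k-1)$. In both cases, $w\le e^{a_k}w_k\le e^{-a_k}w(n_k-1)$ on the $k$th plateau. It follows that $w\le1$ everywhere and that $w\le e^{-a_{k-1}}$ on block $k\ge2$. The function $d$ is non-zero at no more than $a_k+a_k^2$ points of this block, and $\sum_k(a_k+a_k^2)e^{-a_{k-1}}<\infty$.
\end{proof}

\section{Generalisation: processes on the half-plane}\label{sec:gen}

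Let $\{(X_n,Y_n)\}$ be an irreducible Markov chain on $\Zpos\times\Z$. Continuous-time processes with bounded rates are again covered by uniformisation.

\begin{description}
\item[Assumptions 1g and 2g] For some $y^*\ge1$, the phase has transition matrix $P_+$ when $y\ge y^*$ and $P_-$ when $y\le-y^*$. These are irreducible and positive recurrent, with stationary distributions $\pi^*_\pm$.
\item[Assumption 3g] For some integer $H\ge1$, $\Probxy(|Y_1-y|\le H)=1$ for all $x,y$.
\item[Assumption 4g] There are bounded functions $f_\pm$ with $\pi^*_\pm f_\pm<0$ such that $\Exy|Y_1|-|y|\le f_\pm(x)$ when $\pm y\ge y^*$.
\item[Assumption 5g] $\inf_{x,y}\Probxy(|Y_1|>|y|)>0$.
\end{description}

\begin{theorem}\label{thm:half}
Let Assumptions 1g--5g hold, and let $L$ satisfy \eqref{eq:L} for both $P_+$ and $P_-$. If one of (i)--(iii) holds, then the chain is positive recurrent.
\end{theorem}

\begin{proof}
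Step 1 of the proof of Theorem~\ref{thm:discrete} holds with $|Y|$ in place of $Y$. Steps 2--4 use only Step 1, conditions (i)--(iii) and the fact that finitely many laws of $X_1$ occur for each $x$. So $\{\rho_N\}$ is tight.

Suppose that the chain is not positive recurrent. As before, $\nu_N(|y|\le r)\to0$ for every $r$. Put $\rho_N^\pm(x)=\nu_N(\{x\}\times\{\pm y\ge y^*\})$. The level can enter or leave $\{\pm y\ge y^*\}$ only from a state with $|y|\le y^*+H$, so
\[
\|\rho_N^\pm P_\pm-\rho_N^\pm\|\le2/N+2\nu_N(|y|\le y^*+H)\to0 .
\]
Along a subsequence, therefore, $\rho_N^\pm\to c_\pm\pi^*_\pm$, where $c_\pm\ge0$ and $c_++c_-=1$. But
\[
0\le\E|Y_N|/N\le\rho_N^+f_++\rho_N^-f_-+H\,\nu_N(|y|<y^*),
\]
and along this subsequence the right-hand side has a negative limit, a contradiction.
\end{proof}

The thresholds remain sharp on the half-plane: in the examples of Theorem~\ref{thm:sharp}, give each busy period of the level an independent random sign.

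Theorem~\ref{thm:half} also justifies the stability condition given in \cite[Section 3.1]{sk} for two queues with coupled binomial catastrophes. There, on each half of the plane, the phase is an M/M/1 queue with arrival rate $\lambda_i>0$. Catastrophes occur at rate $\gamma>0$ and remove each customer with probability $p>0$. For $L(x)=C\log(1+x)$, Jensen's inequality gives
\[
GL(x)\le\frac{C\lambda_i}{1+x}+C\gamma\log\frac{1+(1-p)x}{1+x},
\]
which is at most $-1$ for all large $x$ if $C$ is large. The right jumps have size $1$, so (iii) holds, and the arrivals provide Assumption 5g. The condition given in \cite{sk} is then Assumption 4g.

\end{document}
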